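# A game of information in a close race

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Brody's game of information, two campaigns choose the constant rates at which they release noisy information to a Bayesian public, each seeking to maximise its probability of winning a vote. The game is analysed here for a sufficiently small initial lead, with the campaign length and the noise correlation $1/\sqrt2<\rho<1$ held fixed. It is shown that every optimal strategy of either player, although finitely supported, obeys a power law. The probability of choosing a rate below $t$ is proportional to $t^{1+\gamma}$, with relative error $O(1/\log(1/t))$, for $t$ down to a power of the lead. Here $\gamma$ is the first positive zero of the Legendre function $z\mapsto P_z(-\rho)$, the exponent of the electrostatic potential at the tip of a cone of half-angle $\arccos\rho$. Consequently, the number of rates over which each player randomises grows at least as the square of the logarithm of the lead.

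## I. Introduction

Campaign strategy attracts most attention when a race is close. To study this situation, let me consider the game of information introduced by Brody [1], which builds on a filtering model of elections [2, 3]. Two players, A and B, each select a signal-to-noise ratio in $[0,1]$ for their messages about a binary issue. The noises in the two messages have correlation $\rho$. The public combines the messages by the Bayes rule and votes on a fixed date. Player A starts with support $p>1/2$, and each player wishes to maximise the probability of winning. The question I ask is how the players should randomise when $p$ is only just above $1/2$.

In [1] it is observed that the winning probability is a monotone function of a single effective flow rate $\sigma$, and the game with payoff $\sigma$ is solved. For $\rho\le1/\sqrt2$ the solution is pure, so it also solves the game for the winning probability. For $\rho>1/\sqrt2$ the leader uses one rate and the trailing player mixes two. A monotone change of payoff, however, need not preserve a mixed equilibrium, and in a close race this one is not preserved. The purpose of the present paper is to describe what takes its place. Both players spread their choices over a growing number of rates, and the two distributions follow the same power law, with an exponent that depends on $\rho$ alone.

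Large supports are known in other continuous games. Karlin [4] showed that games with bell-shaped kernels have finitely supported solutions, whose size grows as the kernel narrows, and I borrow his analyticity argument for finiteness. Ewerhart [5] found equilibria of Tullock contests with infinitely many atoms accumulating at zero effort, and Kuang and Lu [6] recently found such equilibria in multi-battle contests. The formal limit of the present game is a two-plate polarisation problem for the Coulomb kernel [7], in which the plates are two segments meeting at an angle. The exponent that emerges is classical in the electrostatics of cones [8]. There it results from a potential being exactly constant on the cone. Here the potentials satisfy only inequalities, with equality at finitely many unknown points, and the main task is to show that this forces the same exponent. I know of no earlier result of this kind.

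The paper is arranged as follows. In Section II, I recall the model and state the problem. In Section III, I give the answer and rewrite the game in terms of Coulomb potentials. Section IV shows that small rates cannot be too rare. In Section V, a contour integral shows that both players are nearly indifferent among small rates. The power law is deduced in Section VI, and I close in Section VII with some open problems.

## II. The winning probability and the statement of the problem

Let $X$ equal $0$ with probability $p\in(1/2,1)$ and $1$ otherwise. The players choose flow rates $a,b\in[0,1]$. Up to time $T$ the public observes $aXt+\epsilon^A_t$ and $bXt+\epsilon^B_t$, where the noises are standard Brownian motions, independent of $X$, with correlation $\rho=\cos\theta$. The two sources are equivalent to one [1, 3], with flow rate
$$\sigma=\frac{D(a,b)}{\sin\theta},\qquad D(a,b)=\sqrt{a^2-2\rho ab+b^2}.\tag{1}$$
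Player A wins if the posterior probability $\pi_T$ of $X=0$ exceeds $1/2$. Writing $\ell=\log[p/(1-p)]$, and $N$ for the normal distribution function, we have [1, 2]
$$\mathbb P(\pi_T>\tfrac12)=pN(d^+)+(1-p)N(d^-),\qquad d^\pm=\frac{\ell}{\sigma\sqrt T}\pm\frac{\sigma\sqrt T}{2}.\tag{2}$$
Time plays no further role, and from now on $t$ denotes a flow rate.

The right side of (2) decreases from $1$ to $p$ as $\sigma$ runs from $0$ to $\infty$. Its derivative is a negative constant times $\sigma^{-2}\exp(-\ell^2/2\sigma^2T-\sigma^2T/8)$. The winning probability is therefore $p$ plus a positive constant times $g(D(a,b))$, where
$$g(r)=\int_r^\infty\frac{E(y)}{y^2}\,dy,\qquad E(r)=\exp\Big(-\frac{\varepsilon^2}{r^2}-\frac{\kappa^2r^2}{8}\Big),\qquad \kappa=\frac{\sqrt T}{\sin\theta},\quad \varepsilon=\frac{\ell}{\sqrt2\,\kappa}.\tag{3}$$
The kernel $g(D)$ is continuously differentiable on the square, so the game has a value $v>0$ and optimal mixed strategies. Any optimal $\mu$ for A and $\nu$ for B satisfy
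$$U(b):=\int g(D(a,b))\,d\mu(a)\ge v,\qquad W(a):=\int g(D(a,b))\,d\nu(b)\le v\tag{4}$$
on $[0,1]$, with $U=v$ on the support of $\nu$ and $W=v$ on the support of $\mu$.

I assume throughout that $1/\sqrt2<\rho<1$, that is, $0<\theta<\pi/4$. The solution in [1] then has $a=1/(2\rho)$, while $b=0$ with probability $r^*=1-1/(2\rho^2)$ and $b=1$ otherwise. This pair does satisfy (4) when the lead is large enough that $\varepsilon^2\ge1+\kappa^2/8$. In that case $g$ is concave on $[0,1]$, so the first-order condition of [1] is sufficient. As $p\downarrow1/2$, however, the pair gives A a winning probability tending to $1/2$, whereas deviating to $a=0$ gives at least $(1+r^*)/2$. The problem is thus to describe the solutions of (4) for small $\varepsilon$.

## III. Optimal strategies in a close race

Let $\gamma$ be the unique zero in $(0,1)$ of $z\mapsto P_z(-\rho)$; existence and uniqueness are checked after (10) below. The main result is the following.

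**Proposition 1.** *Fix $T>0$ and $1/\sqrt2<\rho<1$. There are constants $p_0>1/2$ and $c,C>0$, depending only on $\rho$ and $T$, such that the following hold whenever $1/2<p<p_0$ and $\mu$ is an optimal strategy of either player.*

*(i) For some number $C_\mu\in[c,C]$,*
$$\left|\frac{\mu[0,t]}{C_\mu\,t^{1+\gamma}}-1\right|\le\frac{C}{\log(1/t)}\qquad\text{for}\quad (p-\tfrac12)^{\gamma/25}\le t\le\tfrac12 .\tag{5}$$

*(ii) The support of $\mu$ is finite and has at least $c\log^2(p-\frac12)$ points.*

The exponent $\gamma$ is about $0.46$ near $\rho=1/\sqrt2$ and about $0.35$ at $\rho=\sqrt3/2$, and it tends to zero as $\rho\to1$ [8]. For $p<1/2$ the players exchange roles.

The proof is completed in Section VI. Fix any optimal pair $(\mu,\nu)$. We begin with a fact that holds for every lead.

**Proposition 2.** *Both supports are finite, and $\nu(\{0\})>0$. In particular, $U(0)=v$.*

*Proof.* Against $b=1$ the payoff is at most $g(\sin\theta)<g(0)$, so $\nu\ne\delta_0$. Hence $W'(0)=\rho\int|g'|\,d\nu>0$. It follows that $W(0)<v$, so the support of $\mu$ avoids $0$. Thus $U$ is real analytic on $\mathbb R$, while $W$ is real analytic on $(0,\infty)$. Both vanish at infinity, so neither is identically $v$, and both supports are finite.

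Suppose that the smallest atom $b$ of $\nu$ is positive. Then $W$ increases strictly on $[0,\rho b]$, so every atom $a$ of $\mu$ satisfies $a\ge\rho b$. Since $2\rho^2>1$, we get $D(a,b)^2=a^2-b(2\rho a-b)<a^2$. This gives $U(0)<U(b)=v$, contrary to (4). $\square$

From now on $\varepsilon$ is sufficiently small. The letters $c,C$ denote positive constants that are independent of $\varepsilon$ and of the optimal pair, and the same applies to the constants in $O(\cdot)$ and $\asymp$. Put
$$t_0=\varepsilon^{1/6},\qquad t_*=t_0^3,\qquad t_1=t_0^{\gamma},$$
so that $t_*\ll t_0\ll t_1\ll1$. We have $\sin\theta\max(a,b)\le D\le\max(a,b)$, $|\partial_bD|\le1$ and $|\partial_b^2D|\le1/D$. Moreover,
$$E(r)\asymp1,\quad E(r)=1+O(r^2),\quad E'(r)=O(r),\quad g(r)\asymp1/r\qquad(t_*\sin\theta\le r\le1).\tag{6}$$
Since $g(1)\le v\le g(\sin\theta)$, we also have $v\asymp1$.

It is convenient to reweight the strategies and to gather their smallest rates at $t_*$. Define
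$$d\alpha(a)=\mathbf 1_{a>t_*}\frac{E(a)}{a}\,d\mu(a)+\alpha_*\,d\delta_{t_*}(a),\qquad \alpha_*=v-\int_{a>t_*}g\,d\mu,\tag{7}$$
and define $\beta,\beta_*$ from $\nu$ in the same way. Because $U(0)\le v$ and $W(0)\le v$, we have $\mu[0,t_*]\le Ct_*\alpha_*$ and $\nu[0,t_*]\le Ct_*\beta_*$. Thus $\alpha$ and $\beta$ are finitely supported positive measures on $[t_*,1]$, each of total mass $\asymp1$. We have the exact identity
$$U(t)-v=\int K(a,t)\,d\alpha(a),\tag{8}$$
where
$$K(a,t)=\frac{a}{E(a)}\big[g(D(a,t))-g(a)\big]\quad(a>t_*),\qquad K(t_*,t)=-1+\frac1{\alpha_*}\int_{a\le t_*}g(D(a,t))\,d\mu(a).$$
The last definition is needed only when $\alpha_*>0$. The same representation holds for $W-v$ in terms of $\beta$. We shall compare $K$ with the scale-invariant kernel $k(t/a)$, where
$$\phi(t)=(1-2\rho t+t^2)^{-1/2},\qquad k=\phi-1 .$$

**Proposition 3.** *For either player and for $t_0\le t\le1$, the following hold.*

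*(a) $|K|\le C\min(1,t/a)$, and $K\ge ct/a$ if $a\ge t/\sqrt2$.*

*(b) $t\,\partial_tK\ge ct/a$ if $a\ge\sqrt2\,t$.*

*(c) $K\le-c+Ca/t$ and $|t\,\partial_tK|\le Ca/t$ if $a\le t$.*

*(d) $|(t\partial_t)^j[K(a,t)-k(t/a)]|\le Ct^2$ for $j=0,1,2$.*

*Proof.* For $a=t_*$, the functions $K+1$ and $\phi(t/a)$, together with their first two $t\partial_t$ derivatives, are $O(t_*/t)=O(t^2)$. This gives all the applicable claims.

Let $a>t_*$. Parts (a)–(c) follow from (6) and
$$|D-a|\le t,\qquad a^2-D^2=t(2\rho a-t),\qquad \partial_tK=\frac{aE(D)(\rho a-t)}{E(a)D^3}.$$
For (d), write
$$K(a,t)-k(t/a)=\frac{a}{E(a)}\int_D^a\frac{E(r)-E(a)}{r^2}\,dr .$$
As a function of $t\in[0,1]$, this vanishes at $0$ together with its first derivative. Since $|E(D)-E(a)|\le CDt$, its second derivative is $O(a/D+at/D^2)=O(1)$. $\square$

Hence the Coulomb potentials
$$u(t)=\int k(t/a)\,d\alpha(a),\qquad w(t)=\int k(t/b)\,d\beta(b)$$
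satisfy
$$(t\partial_t)^j(U-v-u)=O(t^2),\qquad(t\partial_t)^j(W-v-w)=O(t^2)\qquad(t_0\le t\le1,\ j\le2).\tag{9}$$

The Legendre function enters through the Mellin transform
$$m(z)=\int_0^\infty k(t)\,t^{-z-1}dt=-\frac{\pi P_z(-\rho)}{\sin\pi z},\qquad0<\operatorname{Re}z<1.\tag{10}$$
This is the standard Mellin transform of $\phi$ on $-1<\operatorname{Re}z<0$ [9, 3.252], continued across $z=0$ by subtracting $1$. The function $k$ is positive on $(0,2\rho)$ and negative beyond. Therefore $(2\rho)^zm(z)$ has positive derivative on $(0,1)$, where it runs from $-\infty$ to $+\infty$. So $\gamma$ exists, is unique, and satisfies $m'(\gamma)>0$.

It also follows that $\Phi(t)=t^\gamma\int_0^tk(y)y^{-\gamma-1}dy$ is positive. It is asymptotic to $\rho t/(1-\gamma)$ at zero and tends to $1/\gamma$ at infinity. Consequently
$$M_A(t):=\int\Phi(t/a)\,d\alpha(a)\asymp\int\min(1,t/a)\,d\alpha(a),\qquad tM_A'=\gamma M_A+u .\tag{11}$$
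Define $M_B$ from $\beta$ likewise, so that $tM_B'=\gamma M_B+w$, and put $\Pi=M_AM_B$. Both $M_A$ and $M_B$ lie between $c\min(t,1)$ and $C$.

By (4) and (9) we have $u\ge-Ct^2$ on $[t_0,1]$. Integrating (11) down from $t=1$ gives the first of the bounds
$$M_A(t)\le Ct^\gamma\quad(t_0\le t\le1),\qquad M_{A,B}(t)\le CM_{A,B}(t')\min(1,t/t_*)\quad(t'\ge\max(t,t_*)).\tag{12}$$
The second holds because $\alpha$ and $\beta$ have no mass below $t_*$.

## IV. Small flow rates cannot be too rare

The next estimate distinguishes the present regime from that of pure strategies.

**Proposition 4.** *There is a constant $\delta_0\in(0,1)$ such that $\Pi(t)\ge ct^{1-\delta_0}$ for $Ct_0\le t\le1$.*

*Proof.* We first compare $\Pi$ with the masses below $t$. By (8) and Proposition 3(a), for $t\in[t_0,1]$,
$$M_B(t)\le C\beta(0,t/\sqrt2),\qquad\text{and}\qquad M_A(t)\le C\alpha(0,t/\sqrt2)\ \text{ if }U(t)=v.\tag{13}$$

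Let $L$ be a large constant, and let $b\ge L^2t_0$ be an atom of $\beta$. Then $\alpha$ has an atom $a\in[b/L,b/\sqrt2)$. For otherwise parts (a) and (c) of Proposition 3 give
$$U(b/\sqrt L)-v\le(-c+CL^{-1/2})\,\alpha(0,b/\sqrt2)+CL^{-1/2}M_A(b),$$
which is negative by (13).

In turn, $\beta$ has an atom in $[b/L^2,b)$. Otherwise, put $\beta_-=\beta(0,b/L^2)$ and $\beta_+=\int_{b'\ge b}(a/b')\,d\beta(b')>0$. The conditions $W'(a)=0$ and $W(a)=v$, together with Proposition 3, give
$$c\beta_+\le C\beta_-/L\qquad\text{and}\qquad(c-C/L)\beta_-\le C\beta_+,$$
and these are incompatible for large $L$.

The largest atom of $\beta$ is at least $c$, because $\nu[0,t]\le v/g(t)$. So for every $t\in[L^2t_0,1]$ there is an atom $b\ge t_0$ of $\beta$ in $[ct,t]$. Since $M_A(t)\le CM_A(b)$, (13) yields
$$\Pi(t)\le C\,\alpha(0,t)\,\beta(0,t)\qquad(L^2t_0\le t\le1).\tag{14}$$

Next, let $j=\sqrt2-1$, and consider the bounded function $J(t)=k(t)+jtk'(t)$. I claim that
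$$J(t)/t\ge c\qquad\text{and}\qquad J(t)/t+J(1/t)\ge c\qquad(0<t\le1).\tag{15}$$
Note first that $J(1)=(1-j/2)/\sqrt{2-2\rho}-1>0$, since $1-j/2>0.79$ and $\sqrt{2-2\rho}<0.77$. On $[\rho,1]$ we have $t\phi'\ge-\phi/2$ and $\phi\ge\phi(1)$, so $J\ge J(1)$. On $(0,\rho]$ we have $J\ge k\ge ct$. This proves the first inequality.

For the second, put $y=t+1/t-2\rho$. Using $\phi(1/t)=t\phi(t)$ we find
$$\frac{J(t)/t+J(1/t)}{\phi(t)}=\frac{(1+\rho)^2}{y+1+\rho+\sqrt{y^2+2(1+\rho)y}}+(\sqrt2\rho-1)-\frac{2j(1-\rho^2)}{y}.$$
The product of the right side with $y$ increases with $y$, and it is positive at $t=1$, where $y$ is smallest. The right side itself tends to $\sqrt2\rho-1>0$ as $t\to0$. This proves (15).

Now let $L^2t_0\le r<R<1$. At an atom $b\in[r,R)$ of $\beta$ we have $U(b)=v$ and $U'(b)=0$, so $\int J(b/a)\,d\alpha(a)=O(b^2)$ by (9). The same holds with the players exchanged. Summing over the atoms, we obtain
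$$\iint\Big[\frac{J(b/a)}{b}\mathbf 1_{[r,R)}(b)+\frac{J(a/b)}{a}\mathbf 1_{[r,R)}(a)\Big]d\alpha\,d\beta\le CR\,\big[\alpha(0,R)+\beta(0,R)\big].$$
If $r\le\min(a,b)<R$, the integrand is at least $c/\max(a,b)$, by (15). If $\min(a,b)<r$, it is at least $-C/\max(r,a,b)$, and by (11) the integral of $1/\max(r,a,b)$ over such pairs is at most $C\Pi(r)/r$. Therefore
$$I(r):=\iint_{\min(a,b)<R}\frac{d\alpha\,d\beta}{\max(r,a,b)}\le\frac{C\Pi(r)}{r}+CR\,I(r),$$
where we used $I(r)\ge c[\alpha(0,R)+\beta(0,R)]$. These constants do not depend on $R$, so we may fix $R$ with $CR\le1/2$. By (14) and Fubini's theorem,
$$V(r):=\int_r^R\frac{\Pi(t)}{t^2}\,dt\le CI(r)\le\frac{C\Pi(r)}{r}=-CrV'(r).$$
Thus $r^{\delta_0}V(r)$ is nonincreasing for some $\delta_0\in(0,1)$. Since $V(R/2)\ge c$, we get $\Pi(r)\ge crV(r)\ge cr^{1-\delta_0}$ for $r\le R/2$. For larger $r$ the claim follows from $\Pi(r)\ge cr^2$. $\square$

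## V. Analysis in the complex plane

The function $k$ is holomorphic in the sector $|\arg t|<\theta$, and has inverse square-root singularities at $e^{\pm i\theta}$. Let
$$G(x)=k(e^{x+i\theta}),\qquad x\ne0,$$
denote its boundary values. The argument rests on the positivity of one combination of $G$ and its derivatives. Write $\Gamma=1/\sin2\theta$.

**Proposition 5.** *For each $s_0\in(0,1)$ there are $\eta,c>0$ such that, for $0\le s\le s_0$ and $x\neq0$,*
$$\operatorname{Re}\Big\{e^{-is\theta/2}\big[G''-sG'-i\Gamma(2G'-sG)-qG\big]\Big\}\ge c\,(|G|+|G'|+|G''|),\tag{16}$$
*where $q=\Gamma s\tan(s\theta/2)+\eta$.*

*Proof.* Put $\vartheta=s\theta/2$. When $\eta=0$ the left side equals
$$\Lambda=\operatorname{Re}\big[e^{-i\vartheta}(G''-sG')\big]+2\Gamma\operatorname{Im}\big[e^{-i\vartheta}G'\big]-\frac{\Gamma s}{\cos\vartheta}\operatorname{Im}G .$$
Write $r=e^x$ and $\phi=G+1$, so that $\phi^{-2}=(1-r)(1-re^{2i\theta})$. With
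$$Q=\frac r{1-r},\qquad Y=\frac{re^{2i\theta}}{1-re^{2i\theta}},\qquad y=|Y|<|Q|,$$
we have
$$G'=\tfrac12\phi\,(Q+Y),\qquad G''-G'=\tfrac14\phi\,(3Q^2+2QY+3Y^2).$$
It suffices to prove that
$$\Lambda\ge c\,|\phi|\,(|Q|+Q^2).\tag{17}$$
Indeed, up to constants the right side dominates $|G'|+|G''|$ everywhere, and it dominates $|G|$ on bounded ranges of $r$. For large $r$ we have $-\operatorname{Re}[e^{-i\vartheta}G]\ge|G|/2$, because $G\to-1$. So (16) follows for small $\eta$.

Consider first $r>1$. Let $\psi=\arg(1-e^{-2i\theta}/r)\in(0,\pi/2-\theta)$. Then $\arg\phi=-\theta-\psi/2$, $Y=-ye^{-i\psi}$, $y\le\Gamma$ and $Q<-1$. Put $\omega=\theta+\vartheta+\psi/2$, so that $0<\omega<\pi/4+\theta<\pi/2$. Since $\operatorname{Im}G<0$,
$$\begin{aligned}\frac{4\Lambda}{|\phi|}\ge{}&\big(3Q^2-2(1-s)|Q|\big)\cos\omega+2(|Q|-1+s)\,y\cos(\omega+\psi)+3y^2\cos(\omega+2\psi)\\&+4\Gamma\big[|Q|\sin\omega+y\sin(\omega+\psi)\big].\end{aligned}$$
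The addition formula gives
$$\cos(\omega+\psi)\ge-\sin\omega\sin\psi,\qquad\cos(\omega+2\psi)\ge-\tfrac12\sin\omega-\sin(\omega+\psi).$$
Because $y\le\min(\Gamma,|Q|)$, the last three terms have a nonnegative sum. Hence $4\Lambda\ge|\phi|Q^2\cos\omega$, which gives (17).

Now consider $r<1$. Let $\psi=-\arg(1-re^{2i\theta})\in(0,\pi/2-\theta)$ and $\tau=\theta+\psi$. Then $\arg\phi=\psi/2$, $y=\Gamma\sin\psi$, and
$$Z:=\frac YQ=\frac{\cos\tau}{\cos\theta}\,e^{i(\theta+\tau)},\qquad d:=1-|Z|^2=\frac{\sin\psi\,\sin(\theta+\tau)}{\cos^2\theta}.$$
Allow any $s\in[0,1]$ for the moment, and put $\omega=\psi/2-\vartheta$, so that $|\omega|<\pi/4$. We have
$$\frac{4\Lambda}{|\phi|}=Q^2S_2+2(1-s)QS_1+4\Gamma S_0,\tag{18}$$
where
$$S_2=\operatorname{Re}[e^{i\omega}(3+2Z+3Z^2)],\qquad S_1=\operatorname{Re}[e^{i\omega}(1+Z)],$$
$$S_0=Q\operatorname{Im}[e^{i\omega}(1+Z)]-\frac{s\sin(\psi/2)}{\cos\vartheta}.$$

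Let $R=\operatorname{Re}Z$. We need three elementary bounds:
$$R=\frac12+\frac{\cos(\theta+2\tau)}{2\cos\theta}>-\frac14,\qquad 2R+d=2-|1-Z|^2\ge0,\qquad\tan\omega\,\operatorname{Im}Z\le\frac d2 .$$
The second holds because $|1-Z|=2\sin\theta/|1-re^{2i\theta}|\le1/\cos\theta$. The third holds because $\tan\omega\le\frac12\tan\psi$ and $\cos\tau\le\cos\psi$. Using $Z^2=2RZ-|Z|^2$, we deduce that
$$S_1\ge\tfrac14\cos\omega,\qquad S_2\ge\big[3d+(1+3R)(2R-d)\big]\cos\omega\ge d\cos\omega .\tag{19}$$
For the last step, if $R\le0$ use $0<1+3R\le1$ and $2R-d\ge-2d$. If $R\ge0$, the bracket equals $2d+R(2-3d)+6R^2\ge2d-Rd$.

Since $S_1>0$ for all $s\in[0,1]$, the quantity $S_0$ decreases in $s$. Evaluating it at $s=1$ gives
$$\frac{S_0}{y}\ge\frac{\cos\theta\,\sin\frac12(\psi-\theta)}{\cos\tau}+\sin\frac{3\tau}2-\frac{2\sin\frac\theta2\cos\theta}{\cos\frac\psi2}.$$
The first term is at least $-\sin(\theta/2)$. This is clear for $\psi\ge\theta$. For $\psi<\theta$, the ratio $\sin\frac12(\theta-\psi)/\cos(\theta+\psi)$ decreases in $\psi$, because $\tan(\theta+\psi)\le\cot(\theta-\psi)\le\frac12\cot\frac12(\theta-\psi)$. Hence
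$$\frac{S_0}{y}\ge H:=\sin\frac{3\tau}{2}-\frac{\sin(3\theta/2)}{\cos(\psi/2)}\ge\sin\frac{3\tau}2-1,$$
where the last step uses $\cos(\psi/2)\ge\sin(\pi/4+\theta/2)\ge\sin(3\theta/2)$.

The function $H$ is concave in $\psi$, vanishes at $\psi=0$, and is nonnegative at $\tau=\pi/3$. So $S_0\ge0$ for $\tau\le\pi/3$. For $\tau>\pi/3$ we have $\sin\psi>1/4$ and $d\ge1/2$, so that $S_2>0.35$, and also
$$-|Z|^2H\le2\Big(\frac\pi2-\tau\Big)^2\cdot\frac98\Big(\tau-\frac\pi3\Big)^2\le\frac94\Big(\frac\pi{12}\Big)^4<0.0106 .$$
Thus $4\Gamma S_0\ge4Q^2|Z|^2H/\sin\psi\ge-0.17\,Q^2\ge-\frac12Q^2S_2$. In both ranges of $\tau$, (18) and (19) give
$$4\Lambda\ge\tfrac12|\phi|\cos\omega\,\big[dQ^2+(1-s)Q\big].$$
Since $d\ge c$ when $Q\ge1$, this proves (17) for $s\le s_0$. $\square$

We now evaluate one integral on the two edges of a strip. Player A's optimality gives it one sign, and player B's gives it the other, in each case up to a bounded error.

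**Proposition 6.** *For each fixed $s_0\in(0,1)$,*
$$\int_{t_1}^1\big(|u|M_B+|w|M_A\big)\,t^{-s_0-1}\,dt\le C.\tag{20}$$

*Proof.* In this proof, regard all functions of $t$ as functions of $x=\log t$, and write $F_\pm(x)=F(x\pm i\theta/2)$. We use a truncated exponential weight, as in Agmon's decay estimates [10], here chosen to be holomorphic:
$$\chi(x)=\big(t_1^{1/n}+e^{x/n}\big)^{-ns_0},\qquad s(x)=-\frac{\chi'(x)}{\chi(x)},\qquad q=\Gamma s\tan\frac{s\theta}2+\eta .$$
On the real axis $0<s<s_0$, and in the strip $|\operatorname{Im}x|\le\theta/2$ we have $s'=O(1/n)$. Hence
$$s_+=s+O(1/n),\qquad q_+=q+O(1/n),\qquad\chi_+=\chi\,e^{-is\theta/2}\big(1+O(1/n)\big).$$
Fix $n$ so large that the right side of (16) absorbs these errors. Then, for any real $x$ and any nonzero real argument of $G$,
$$\operatorname{Re}\big\{\chi_+\big[G''-s_+G'-i\Gamma(2G'-s_+G)-q_+G\big]\big\}\ge c\chi|G|.\tag{21}$$
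Note also that $\chi\asymp\max(t_1,e^x)^{-s_0}$.

Consider the absolutely convergent integral
$$\mathcal B(u,w)=\int_{\mathbb R}\chi\,\big[u_-'w_+'+i\Gamma(u_-w_+'-u_-'w_+)+q\,u_-w_+\big]\,dx .$$
Since $u$ and $w$ are real on the real axis,
$$\mathcal B(w,u)=\overline{\mathcal B(u,w)}.\tag{22}$$
Integrate by parts to remove the derivatives from $w_+$, and then raise the contour by $\theta/2$. The finitely many singularities of $w$ reached in this way are inverse square roots, so dominated convergence applies. We obtain
$$\mathcal B(u,w)=\int_{\mathbb R}w(x+i\theta)\,\mathcal Du(x)\,dx,\qquad\mathcal Df=-(\chi_+f')'-i\Gamma(2\chi_+f'+\chi_+'f)+q_+\chi_+f.\tag{23}$$

Let $x_0=\log t_0$. Take a smooth cutoff $0\le\zeta\le1$, supported in $[x_0,0]$ and equal to $1$ on $[x_0+1,-1]$, with $|\zeta'|+|\zeta''|\le C$. Put $f=\zeta\,(U-v)$. By (4), $f$ is nonnegative and vanishes at every atom of $\beta$, so these zeros are at least double. We split $u=f+(u-f)$ in (23).

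By (9) and (11), $u-f$ and its first two derivatives are $O(\min(e^{2x},1))$ for $x\ge x_0+1$, and $O(M_A)$ for $x\le x_0+1$. Furthermore, $|G(x)|\le C\min(e^x,1)(1+|x|^{-1/2})$, so the integral of $|w(\cdot+i\theta)|$ over $[x,x+1]$ is $O(M_B(x))$. The contribution of $u-f$ is therefore bounded in modulus by
$$C\int_{\mathbb R}\min(e^{2x},1)\,e^{-s_0x}dx+Ct_1^{-s_0}\int_{-\infty}^{x_0+1}\Pi\,dx\le C+Ct_1^{-s_0}\,t_0^\gamma\log(1/t_0)\le C,$$
where we used (12) and $t_1=t_0^\gamma$.

For the contribution of $f$, write $w(x+i\theta)=\int G(x-\log b)\,d\beta(b)$, and move the derivatives back onto $G$. The double zero of $f$ at $\log b$ removes the boundary terms there and makes $fG''$ integrable. The result is
$$-\iint f\,\chi_+\big[G''-s_+G'-i\Gamma(2G'-s_+G)-q_+G\big]\,dx\,d\beta(b),$$
with $G$ and its derivatives evaluated at $x-\log b$. The function $G$ has no zeros, since $\phi(t)=1$ only for $t=0$ and $t=2\rho$. Its behaviour at $0$ and $\pm\infty$ then gives $|G(x)|\ge c\min(e^x,1)$. So (21) and (11) yield
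$$\operatorname{Re}\mathcal B(u,w)\le C-c\int f\,M_B\,\chi\,dx .$$

Now exchange the players. The function $h=\zeta\,(v-W)$ is nonnegative and vanishes at the atoms of $\alpha$. This time we split $w=-h+(w+h)$. The error estimate, which involved only the product $\Pi$, is unchanged, while the main term changes sign:
$$\operatorname{Re}\mathcal B(w,u)\ge-C+c\int h\,M_A\,\chi\,dx .$$
By (22), it follows that $\int(fM_B+hM_A)\chi\,dx\le C$. On $[t_1,1]$ we have $|u|\le f+Ct^2$ and $|w|\le h+Ct^2$, and this gives (20). $\square$

## VI. Derivation of the power law

*Proof of Proposition 1.* We first identify the exponent. Take $s_0=1-\delta_0/2$ in Proposition 6. By (11),
$$\big(t^{-2\gamma}\Pi\big)'=(uM_B+wM_A)\,t^{-2\gamma-1}.\tag{24}$$
If $2\gamma\ge s_0$, integrating over $[t_1,1]$ would give $\Pi(t_1)\le Ct_1^{s_0}$. This contradicts Proposition 4 for small $\varepsilon$. Hence $\delta:=s_0-2\gamma>0$.

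For $t_1\le t\le r\le1$, equation (24) and Propositions 4 and 6 now give
$$t^{-2\gamma}\Pi(t)\ge r^{-2\gamma}\Pi(r)-Cr^\delta\ge r^\delta\big(cr^{-\delta_0/2}-C\big).$$
Choosing $r$ to be a small constant, we conclude that $\Pi(t)\ge ct^{2\gamma}$ on $[t_1,1]$. Then (20) implies
$$\int_{t_1}^1\Big(\frac{|u|}{M_A}+\frac{|w|}{M_B}\Big)t^{-\delta-1}dt\le C.$$
The derivative of $\log(t^{-\gamma}M_A)$ is $u/(tM_A)$, and $M_A(1)\asymp1$. The same is true for B. Therefore
$$M_A(t)\asymp M_B(t)\asymp t^\gamma\quad(t_1\le t\le1),\qquad\int_{t_1}^1(|u|+|w|)\,t^{-\gamma-\delta-1}dt\le C.\tag{25}$$

The rest is a Tauberian argument of Wiener–Ikehara type. It is identical for the two players, so I give it for A. Let $\hat\alpha(z)=\int a^{-z}d\alpha(a)$. For $0<\operatorname{Re}z<1$,
$$m(z)\hat\alpha(z)=\int_{t_1}^\infty u\,t^{-z-1}dt+\int_0^{t_1}u\,t^{-z-1}dt=:u_1(z)+u_2(z).$$
Put $\gamma'=\gamma^2/6$, and note that $\gamma+\delta<1$. By (25), $|u_1|\le C$ in the strip $\gamma'\le\operatorname{Re}z\le\gamma+\delta$. By (11),
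$$C_0:=-\frac{u_1(\gamma)}{m'(\gamma)}=\frac{t_1^{-\gamma}M_A(t_1)}{m'(\gamma)}\asymp1 .$$
On the line $\operatorname{Re}z=\gamma'$, the bound $|u|\le CM_A$ and the second part of (12) give $|u_2|\le Ct_1^\gamma t_*^{-\gamma'}=Ct_1^{\gamma/2}$.

We use two classical facts about Legendre functions [11]. First, the zeros of $z\mapsto P_z(-\rho)$ are real, since at a zero $z(z+1)$ is a Dirichlet eigenvalue of a spherical cap. Second, as $|\operatorname{Im}z|\to\infty$ with $\operatorname{Re}z$ bounded, the Mehler–Dirichlet integral gives
$$|P_z(-\rho)|\asymp|\operatorname{Im}z|^{-1/2}e^{(\pi-\theta)|\operatorname{Im}z|}.$$
So the only zero of $m$ in our strip is $\gamma$, and away from it $1/|m(z)|\le Ce^{\pi|\operatorname{Im}z|}$.

For $\sqrt{t_1}\le t\le1/2$, let $\lambda_t$ be the positive measure $e^{-y^2/2}a^{-\gamma}d\alpha(a)$, written in the variable $y=\log(a/t)$. A Gaussian integral shows that
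$$\int e^{i\xi y}\,d\lambda_t(y)=\frac1{i\sqrt{2\pi}}\int_{\operatorname{Re}z=\gamma'}e^{(z-\gamma+i\xi)^2/2}\,t^{z-\gamma}\,\frac{u_1(z)+u_2(z)}{m(z)}\,dz .$$
The term with $u_2$ is $O(t^{\gamma'}e^{\pi|\xi|})$, because $t_1^{\gamma/2}\le t^\gamma$. In the term with $u_1$, move the contour to $\operatorname{Re}z=\gamma+\delta$, passing the simple pole at $\gamma$. With $\delta'=\min(\delta,\gamma')$, we get
$$\int e^{i\xi y}\,d\lambda_t(y)=C_0\int e^{i\xi y}e^{-y^2/2}\,dy+O\big(t^{\delta'}e^{\pi|\xi|}\big).\tag{26}$$

Let $I\subset[-1,0]$ be an interval and let $\Omega\ge1$. The Beurling–Selberg construction [12] provides integrable functions $F_1\le\mathbf 1_I\le F_2$, with Fourier transforms supported in $[-\Omega,\Omega]$ and $\int(F_2-F_1)\le4\pi/\Omega$. Applying (26) to these functions gives
$$\Big|\lambda_t(I)-C_0\int_Ie^{-y^2/2}dy\Big|\le\frac C\Omega+Ct^{\delta'}e^{\pi\Omega}\le\frac{C}{\log(1/t)},\tag{27}$$
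on choosing $\Omega=1+(\delta'/2\pi)\log(1/t)$.

By (6), (7) and integration by parts in (27),
$$\begin{aligned}\mu(t/e,t]&=\big(1+O(t^2)\big)\,t^{1+\gamma}\int_{(-1,0]}e^{(1+\gamma)y+y^2/2}\,d\lambda_t(y)\\&=C_0\,\frac{1-e^{-1-\gamma}}{1+\gamma}\,t^{1+\gamma}\Big[1+O\Big(\frac1{\log(1/t)}\Big)\Big].\end{aligned}$$
Sum this over $t,t/e,t/e^2,\dots$, stopping at $\sqrt{t_1}$. The remaining mass is at most
$$\mu[0,\sqrt{t_1}]\le C\sqrt{t_1}\,M_A(\sqrt{t_1})\le Ct_1^{(1+\gamma)/2},$$
and the omitted part of the geometric series obeys the same bound. Both are $O(t^{2+2\gamma})$ when $t\ge t_1^{1/4}=\varepsilon^{\gamma/24}$. Since $\varepsilon\asymp p-\frac12$, this proves (i), with $C_\mu=C_0/(1+\gamma)$.

Finally, (27) shows that every subinterval of $[-1,0]$ of length $C/\log(1/t)$ carries mass. So $(t/e,t]$ contains at least $c\log(1/t)$ atoms of $\mu$ whenever $\sqrt{t_1}\le t\le c$. Summing over $t=e^{-j}$ gives at least $c\log^2t_1\ge c\log^2(p-\frac12)$ atoms. Together with Proposition 2, this proves (ii). $\square$

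The threshold $\rho=1/\sqrt2$ found in [1] thus marks a sharp change in the complexity of optimal play. At or below it, one rate for each player suffices, whatever the lead. Above it, no fixed number of rates suffices for all leads. The length of the campaign affects the constants in (5), but not the exponent.

## VII. Open problems in close races

Proposition 1 bounds the number of rates from below. I have proved no upper bound beyond finiteness, and it would be of interest to know whether the square of the logarithm is the true order. Points of size $e^{-c\sqrt n}$ have just this counting function. The same spacing is observed for the poles of rational approximations near a singularity [13], so the methods of that subject may help.

A second question is whether the optimal strategies are unique, and whether the constants $C_\mu$ converge as $p\downarrow1/2$. The argument above needs neither property. I have also made no attempt to optimise the range of $t$ in (5), and one would like to know how close to the scale $p-\frac12$ the power law persists.

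In summary, I have analysed the game of information with the winning probability as payoff, for $1/\sqrt2<\rho<1$ and a small lead. Both players must randomise over a number of flow rates that diverges as the lead vanishes. Their small rates are distributed according to the exponent $1+\gamma$, where $P_\gamma(-\rho)=0$.
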